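# The Optimal Degree in the Fractional Clique Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Moran, Schefler, and Yehudayoff characterized pure differentially private learnability by a dichotomy for the fractional clique numbers $\omega^\star_m$ of contradiction graphs: if $\omega^\star_m<2^m$ for one $m$, then these numbers grow at most polynomially. Their bound on the degree is $O(\epsilon^{-2}\log(1/\epsilon))$, where $\epsilon=1/\omega_m^\star-2^{-m}$. We determine how far this bound can be improved. For every fixed $m\ge50$, the optimal degree is $\Theta(1/\epsilon)$. More generally, $\omega^\star_m\le2^{m-g}$ implies degree $O(m^2/g)$, and we construct classes of Littlestone dimension at most two for which this is tight at all $m\ge50$ simultaneously. We also show that $\inf_m m^2/(m-\log\omega_m^\star)$ determines the representation dimension up to universal constants. The lower bound rests on a new Brascamp–Lieb inequality for dense subsets of vector spaces over $\mathbb F_2$.

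## 1 Introduction

Differential privacy (DP) [DMNS06] limits how much the output of a learning algorithm may reveal about any one example. Under pure DP, the number of examples needed to learn a class is governed by the representation dimension of Beimel, Nissim, and Stemmer [BNS19]. Feldman and Xiao [FX15] related this dimension to one-way communication complexity and separated it from the Littlestone dimension.

Alon, Moran, Schefler, and Yehudayoff [AMSY23] gave a graph-theoretic criterion. The *contradiction graph* $G_m(\mathcal H)$ of a class $\mathcal H$ has a vertex for each realizable dataset of size $m$, and an edge between datasets that give some point opposite labels. Its fractional clique number $\omega_m^\star$ is at most $2^m$. They proved that a strict inequality at a single $m$ forces polynomial growth of the whole sequence, and that this happens exactly when $\mathcal H$ is pure DP learnable. Later work connected the criterion to other notions of stability [MSS23], and showed that contradiction graphs determine the VC and Littlestone dimensions [CIR26].

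The criterion applies however small the difference between $\omega^\star_m$ and $2^m$ is, but its guarantees deteriorate as the difference shrinks. With $\epsilon=1/\omega_m^\star-2^{-m}$, the degree obtained in [AMSY23, Section 5.1] is $O(\epsilon^{-2}\log(1/\epsilon))$. The resulting bound on the representation dimension is larger by another logarithmic factor. This leads us to ask:

> *How much does a given gap below $2^m$ say about the class?*

**Our Contribution.** We answer this question up to universal constants. It is convenient to measure the gap in bits. Throughout, $\log$ has base two.

> **Definition (Gap and Degree).** The *gap* of $\mathcal H$ at $m$ and the *degree* of $\mathcal H$ are
> $$g_m(\mathcal H)=m-\log\omega_m^\star,\qquad \deg(\mathcal H)=\limsup_{M\to\infty}\frac{\log\omega^\star_M}{\log M}.$$

1. We construct classes $\mathcal H_n$ with degree $\Omega(n)$ and gap $\Omega(m^2/(n+m))$ at every $m\ge50$. Thus the polynomial dependence on $1/\epsilon$ in [AMSY23] is unavoidable, even at Littlestone dimension two.
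2. We prove the matching upper bound $\deg(\mathcal H)\le4m^2/g_m(\mathcal H)$ for every class and every $m$.
3. We show that the infimum of $m^2/g_m(\mathcal H)$ over $m$ determines the representation dimension up to constants.

**Organization.** Section 2 states the results and explains the ideas behind them, and Section 3 collects the facts we use. Section 4 proves the Brascamp–Lieb inequality, Section 5 gives the construction, and Section 6 proves the upper bounds. Open questions appear in Section 7. Two standard arguments are given in Appendix A.

## 2 Main Results

### 2.1 Gaps and Degrees

Let $\mathtt{LD}$ denote the Littlestone dimension. Our main result is the following construction.

**Theorem 2.1 (Lower Bound).** *For every even $n\ge90$ there is a class $\mathcal H_n$ over a countable domain, with $\mathtt{LD}(\mathcal H_n)\le2$, such that:*

1. *For every $m\ge50$, $\displaystyle\ g_m(\mathcal H_n)\ge\frac{m^2}{20(n+30m)}$.*
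2. *For every $M\ge2n$, $\displaystyle\ \omega^\star_M\ge\Bigl(\frac M{3n}\Bigr)^{n/18}$.*

The upper bound has the same form as Item 2.

**Theorem 2.2 (Upper Bound).** *Let $\mathcal H$ be a class with $g_m(\mathcal H)\ge g>0$, and let $d=m^2/g$. Then for every $M\ge2d$,*
$$\omega^\star_M\le\Bigl(\frac{5M}{d}\Bigr)^{4d}.$$

Together the theorems give $m^2/g_m(\mathcal H_n)\ge n/72$. Since also $g_m\le m$, we get $g_m(\mathcal H_n)=\Theta(m^2/(n+m))$ for all $m\ge50$. They also determine the largest degree compatible with a given gap.

**Corollary 2.3 (Optimal Degree).** *For all $m\ge50$ and $0<g\le m/1200$,*
$$\frac{m^2}{750\,g}\ \le\ \sup\{\deg(\mathcal H):g_m(\mathcal H)\ge g\}\ \le\ \frac{4m^2}{g}.$$

*Proof.* The upper bound is Theorem 2.2. For the lower bound, let $n$ be the largest even integer not exceeding $m^2/(40g)$. Since $m^2/g\ge1200m\ge60000$, we have $n\ge m^2/(41g)\ge90$ and $20(n+30m)\le m^2/g$. Hence $g_m(\mathcal H_n)\ge g$ and $\deg(\mathcal H_n)\ge n/18\ge m^2/(750g)$. ∎

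The parameter of [AMSY23] is related to the gap by $g_m=\log(1+2^m\epsilon)$. So for fixed $m\ge50$, the optimal degree is $\Theta(1/\epsilon)$ as $\epsilon\to0$.

Question 6.2 of [AMSY23] asks whether the degree can be bounded using only the fractional clique dimension, $\sup\{m:\omega_m^\star=2^m\}$. A negative answer is a by-product of Theorem 2.1, as every $\mathcal H_n$ has fractional clique dimension at most $49$.

**Comparison with Lines in the Plane.** The closest earlier example is the class of lines in $\mathbb F_p^2$, which has Littlestone dimension two and representation dimension $\Theta(\log p)$ [FX15]. Pairwise independence of the values of a random line shows that its gap at any fixed $m$ is $O(1/p)$. That gap is exponentially small in the representation dimension, whereas ours is inversely proportional to it. Our classes are also defined by incidences, and their Littlestone dimension is small for the same reason.

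#### 2.1.1 Theorems 2.1 and 2.2: Technical Overview

Picture $n$ generic directions in three-dimensional space. The domain consists of all lines in these directions. A concept is a point $v$, and it labels positively the $n$ lines through $v$. In the actual construction, the directions are subspaces of a large vector space over $\mathbb F_2$, each of about a third of the full dimension.

To obtain a gap, we need a random hypothesis that is consistent with each realizable dataset with probability noticeably above $2^{-m}$. We pair up the directions at random and give coplanar lines from paired directions the same random label. Any two positive examples are coplanar, so $a$ positive examples yield a relative gain of order $a^2/n$. A negative example lies in the plane through $v$ of at most one pair containing its direction, so $b$ negative examples cause a loss of only $O(b/n)$. A slight bias towards the label $0$ handles datasets with few positive examples.

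To obtain a large fractional clique, we take all $n$ lines through a random point, together with about $M/n$ random negative lines in each direction. A hypothesis that accepts an $\alpha_i$ fraction of the lines in direction $i$ is unlikely to survive the negative examples unless $\alpha_i=O(n/M)$. We show that it accepts all the positive examples with probability at most about $\prod_i\alpha_i^{1/18}$. This is the main difficulty: two of the positive lines determine all the others, yet we need them to behave like $\Omega(n)$ independent lines.

For Theorem 2.2 we use majority votes, as in [AMSY23], and measure their cost by relative entropy, as in [MSS23]. The improvement comes from a minimax argument that yields a distribution with some margin $t$ and relative entropy $O(dt^2)$. A majority vote needs $O(t^{-2}\log(M/d))$ samples, so $t$ cancels from the total cost.

### 2.2 Pure Privacy: A Quantitative Characterization

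Corollary 2.3 suggests the following parameter.

**Definition 2.4 (Gap Dimension).** The *gap dimension* of $\mathcal H$ is $\mathtt{GD}(\mathcal H)=\inf_{m\ge1}m^2/g_m(\mathcal H)$, where $m^2/0=\infty$.

**Theorem 2.5 (Representation Dimension).** *For every class $\mathcal H$,*
$$\frac{\mathtt{GD}(\mathcal H)}{180}-1\ \le\ \mathtt{RepDim}(\mathcal H)\ \le\ 27\,\mathtt{GD}(\mathcal H).$$

By [BNS19], the gap dimension therefore determines the sample complexity of pure DP learning up to constants, for fixed small accuracy, confidence, and privacy parameters. Since $\deg(\mathcal H)\le4\,\mathtt{GD}(\mathcal H)$, the supremum of $\mathtt{RepDim}(\mathcal H)+1$ over the classes in Corollary 2.3 is also $\Theta(m^2/g)$.

### 2.3 A Brascamp–Lieb Inequality for Dense Sets

All vector spaces in this paper are finite and over $\mathbb F_2$. Expectations over them are uniform. A function $f$ on $V$ is *$W$-invariant* if it is constant on the cosets of the subspace $W$.

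**Definition 2.6 (Design).** Subspaces $V_1,\dots,V_n$ of $V$ form a *$k$-design* if, for all subspaces $U_i\supseteq V_i$ of codimension at most $k$,
$$\sum_{i=1}^n\operatorname{codim}U_i\ \le\ 3\operatorname{codim}\bigcap_{i=1}^nU_i .$$

This is a subspace design condition [GX13, GK16] on the annihilators of the $V_i$. It is preserved by decreasing $k$, by enlarging the subspaces, and by deleting some of them.

Set $\theta_1=1/3$ and $1/\theta_s=2+2/\theta_{s-1}$, so that $\theta_2=1/8$ and $\theta_3=1/18$.

**Theorem 2.7 (Dense Brascamp–Lieb Inequality).** *For all integers $n,c\ge0$ and $s\ge1$, and reals $R\ge1$ and $\delta>0$, there is $k=k(n,s,c,R,\delta)$ with the following property. Let $V_1,\dots,V_n$ be a $k$-design in $V$ such that the sum of any $s$ of its members has codimension at most $c$. If each $f_i:V\to[1/R,R]$ is $V_i$-invariant, then*
$$\mathbb E\prod_{i=1}^nf_i^{\theta_s}\ \le\ (1+\delta)\prod_{i=1}^n(\mathbb Ef_i)^{\theta_s}.$$

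The point is that the exponent does not depend on $n$. The usual Brascamp–Lieb inequality for finite groups [Chr13, BJ22] requires a dimension condition on *all* subspaces. For the designs we use, the choice $U_i=V_i$ then forces an exponent of $O(1/n)$. Theorem 2.7 shows that for functions of bounded range it suffices to check subspaces of bounded codimension.

Brakensiek, Chen, Dhar, and Zhang [BCDZ25] combined subspace designs with Brascamp–Lieb inequalities to study list recovery. Their sets are small and can be placed in a subspace of bounded dimension. Dense sets need not be describable by boundedly many linear forms, so we need a different argument. We remove one subspace at a time by the Cauchy–Schwarz inequality, in the spirit of [Gow01], after an energy increment of the kind used in arithmetic regularity [Gre05].

## 3 Preliminaries

### 3.1 Learning and the Contradiction Graph

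A class is a nonempty set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, where $\mathcal X$ is countable. A hypothesis is any element of $\{0,1\}^{\mathcal X}$. A dataset is a sequence of labeled examples, possibly with repetitions, and it is *realizable* if some member of $\mathcal H$ is consistent with it. For a distribution $\mu$ over hypotheses, $\mu(S)$ denotes the probability that $h\sim\mu$ is consistent with $S$.

We use fractional clique numbers only through the following lemma.

**Lemma 3.1 (Duality; [AMSY23, Theorem 2.8, Lemma 3.4, Corollary 3.5]).** *We have $1\le\omega_m^\star\le2^m$ and*
$$\frac1{\omega_m^\star}=\max_\mu\ \inf_S\ \mu(S)=\inf_\nu\ \sup_h\ \Pr_{S\sim\nu}[h\text{ is consistent with }S].$$
*Here $S$ ranges over realizable datasets of size $m$, $\nu$ over finitely supported distributions on such datasets, and $h$ over all hypotheses.*

Repeating an example shows that $\omega^\star_m$ is nondecreasing in $m$.

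**Littlestone Dimension.** $\mathtt{LD}(\mathcal H)$ equals the optimal worst-case number of mistakes of a deterministic online learner on realizable sequences [Lit88].

**Representation Dimension.** Let $L_{\mathcal D}(h)$ be the error probability of $h$ under a distribution $\mathcal D$ on examples. Call $\mathcal D$ realizable if $\inf_{h\in\mathcal H}L_{\mathcal D}(h)=0$. Then $\mathtt{RepDim}(\mathcal H)=\ln N$, where $N$ is the least integer for which some random set of at most $N$ hypotheses has the following property: for every realizable $\mathcal D$, with probability at least $3/4$ it contains an $h$ with $L_{\mathcal D}(h)\le1/4$.

**Lemma 3.2 ([AMSY23, Lemma 5.1]).** *For every $M$ there is a distribution $\mu$ over hypotheses such that every realizable $\mathcal D$ satisfies*
$$\Pr_{h\sim\mu}[L_{\mathcal D}(h)\le1/4]\ge1/\omega_M^\star-(3/4)^M.$$

### 3.2 Fourier Analysis Along a Subspace

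For $f:V\to\mathbb R$, write $\|f\|^2=\mathbb Ef^2$. Given a subspace $W$ and a character $\chi:W\to\{\pm1\}$, define
$$P_\chi f(x)=\mathbb E_{t\in W}\,\chi(t)f(x+t).$$
These operators are mutually orthogonal projections that sum to the identity. They commute with multiplication by $W$-invariant functions. For the trivial character we write $P_W$, which is averaging over cosets of $W$. Since $P_\chi f(x+t)=\chi(t)P_\chi f(x)$ for $t\in W$,
$$\mathbb E_x\,f(x)f(x+t)=\sum_\chi\chi(t)\,\|P_\chi f\|^2\qquad(t\in W).\tag{1}$$
For nontrivial $\chi$ we also have $P_{\ker\chi}=P_W+P_\chi$.

## 4 Designs and Dense Sets

This section proves Theorem 2.7. The base case is an instance of the known inequality for finite groups [Chr13, BJ22]. Appendix A.1 gives a short proof.

**Lemma 4.1.** *Let $V_1,\dots,V_n$ be a $k$-design in which every $V_i$ has codimension at most $k$. Then $\mathbb E\prod_if_i^{1/3}\le\prod_i(\mathbb Ef_i)^{1/3}$ for all nonnegative $V_i$-invariant functions $f_i$.*

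*Proof of Theorem 2.7.* We use induction on $n$, for all values of the other parameters at once. The case $n=0$ is trivial, and the case $s=1$ is Lemma 4.1 with $k=c$. So let $n\ge1$ and $s\ge2$, and write $\theta=\theta_s$. Define $\delta'$, $\kappa$, and $c'$ by
$$(1+\delta')^{3/2}=1+\delta,\qquad nR^{4n+3}\sqrt\kappa=\delta',\qquad c'=c+\lceil nR^2/\kappa\rceil,$$
and take
$$k=\max\{k(n-1,s-1,c',R,\delta'),\ k(n-1,s,c,R^4,\delta')\}.$$

**Step 1: Passing to a subspace of $V_n$.** We claim that there is a subspace $W\subseteq V_n$ with $\dim V_n-\dim W\le nR^2/\kappa$ such that
$$\|P_\chi f_i\|^2\le\kappa\quad\text{for all }i<n\text{ and all nontrivial characters }\chi\text{ of }W.\tag{2}$$
Start with $W=V_n$. Whenever (2) fails for some $i$ and $\chi$, replace $W$ by $\ker\chi$. This lowers $\dim W$ by one. Since $P_{\ker\chi}=P_W+P_\chi$, it raises $\sum_{j<n}\|P_Wf_j\|^2$ by more than $\kappa$. That sum lies in $[0,nR^2]$, which proves the claim.

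**Step 2: Splitting the product.** For $i<n$, let
$$e_i=P_Wf_i,\qquad q_i=f_i/e_i.$$
The function $e_i$ is $(V_i+W)$-invariant, takes values in $[1/R,R]$, and has the same mean as $f_i$. The function $q_i$ is $V_i$-invariant and takes values in $[R^{-2},R^2]$. Moreover $P_\chi q_i=(P_\chi f_i)/e_i$, so
$$P_Wq_i=1,\qquad\|P_\chi q_i\|^2\le R^2\kappa\quad\text{for nontrivial }\chi.\tag{3}$$
Put $F=f_n^\theta\prod_{i<n}e_i^\theta$ and $Q=\prod_{i<n}q_i^\theta$. As $F$ is $W$-invariant,
$$\mathbb E\prod_{i\le n}f_i^\theta=\mathbb E[FQ]=\mathbb E[F\cdot P_WQ]\le\|F\|\,\|P_WQ\|.\tag{4}$$

**Step 3: The first factor.** The subspaces $V_i+W$, for $i<n$, form a $k$-design. The sum of any $s-1$ of them has codimension at most $c'$, because replacing $W$ by $V_n$ in that sum gives codimension at most $c$. Note that $2\theta/(1-2\theta)=\theta_{s-1}$. Hölder's inequality and the induction hypothesis therefore give
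$$\|F\|^2\le(\mathbb Ef_n)^{2\theta}\Bigl(\mathbb E\prod_{i<n}e_i^{\theta_{s-1}}\Bigr)^{1-2\theta}\le(1+\delta')\prod_{i\le n}(\mathbb Ef_i)^{2\theta}.\tag{5}$$

**Step 4: The second factor.** For fixed $t\in W$, the function $x\mapsto q_i(x)q_i(x+t)$ is $V_i$-invariant and takes values in $[R^{-4},R^4]$. Denote its mean by $\varphi_i(t)$. The induction hypothesis for $V_1,\dots,V_{n-1}$ gives
$$\|P_WQ\|^2=\mathbb E_{t\in W}\,\mathbb E_x\prod_{i<n}\bigl(q_i(x)q_i(x+t)\bigr)^\theta\le(1+\delta')\,\mathbb E_{t\in W}\prod_{i<n}\varphi_i(t)^\theta.$$
By (1), (3), and Parseval's identity on $W$,
$$\mathbb E_{t\in W}(\varphi_i(t)-1)^2=\sum_{\chi\ne1}\|P_\chi q_i\|^4\le R^2\kappa\,\|q_i\|^2\le R^6\kappa.$$
Each $\max\{1,\varphi_i\}$ lies in $[1,R^4]$, so telescoping yields
$$\prod_{i<n}\varphi_i^\theta\le\prod_{i<n}\max\{1,\varphi_i\}\le1+R^{4n}\sum_{i<n}|\varphi_i-1|.$$
The mean of the right-hand side is at most $1+nR^{4n+3}\sqrt\kappa=1+\delta'$. Hence $\|P_WQ\|\le1+\delta'$. Substituting this and (5) into (4) completes the induction. ∎

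## 5 Large Gaps and Large Fractional Cliques

This section proves Theorem 2.1. Fix an even $n\ge90$. The following lemma supplies the directions. It is proved by a union bound in Appendix A.2.

**Lemma 5.1.** *For every $k\ge1$ there is a $k$-design $V_1,\dots,V_n$ in some space $V$ such that every $V_i$ has dimension at least $k$, and the sum of any three of the $V_i$ is direct and has codimension $n$.*

**The Class.** For each $k\ge1$ fix such a design. The $k$-th *component* of the domain consists of all cosets of its subspaces $V_1,\dots,V_n$. The domain $\mathcal X$ is the disjoint union of the components. For each component and each vector $v$ in its space $V$, the class $\mathcal H_n$ contains a concept $h_v$. It labels the $n$ cosets $v+V_1,\dots,v+V_n$ by $1$ and every other point of $\mathcal X$ by $0$.

Since $V_i\cap V_j=\{0\}$ for $i\ne j$, two distinct positive examples determine the concept. An online learner can predict $0$ on all points not yet seen to be positive, until it has made two mistakes. It makes no mistakes afterwards. Thus $\mathtt{LD}(\mathcal H_n)\le2$.

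### 5.1 The Gap

*Proof of Theorem 2.1, Item 1.* Fix $m\ge50$ and set
$$\rho=\frac n{n+30m},\qquad p=\frac{\rho}{n-1},\qquad\eta=\frac{pm}6.$$
Since $m\rho\le n/30$ and $n\ge90$,
$$pm\le\frac{m\rho}{n-3}\le\frac1{29}.\tag{6}$$

**The distribution.** Choose a uniformly random perfect matching on $[n]$ and retain each of its pairs independently with probability $\rho$. Call the resulting matching $\Gamma$. A given pair belongs to $\Gamma$ with probability $p$. By (6), two given distinct pairs both belong to $\Gamma$ with probability at most $p\rho/(n-3)\le p/(29m)$.

Partition $\mathcal X$ into blocks as follows. In each component, for each $\{i,j\}\in\Gamma$ and each coset $C$ of $V_i+V_j$, form one block from all the cosets of $V_i$ and of $V_j$ contained in $C$. Every remaining point is a block by itself. Label the blocks independently, using the label $1$ with probability $(1-\eta)/2$. Let $\mu$ be the law of the resulting hypothesis.

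**Forbidden pairs.** Let $S$ be a dataset of size $m$ that is consistent with $h_v$. We bound $\mu(S)$ from below. We may assume that the examples are distinct, since replacing repetitions by fresh negative examples from other components cannot increase $\mu(S)$. Let the positive examples be $v+V_i$ for $i\in I$, and write $a=|I|$ and $b=m-a$.

Call $\{i,j\}$ *forbidden* if some negative example of $S$ in the component of $v$ is a coset of $V_i$ or $V_j$ contained in $v+V_i+V_j$. For distinct $i,j,l$, directness gives
$$(v+V_i+V_j)\cap(v+V_i+V_l)=v+V_i.$$
A negative coset of $V_i$ is different from $v+V_i$, so it forbids at most one pair. Hence there are at most $b$ forbidden pairs.

Let $A$ be the event that $\Gamma$ contains no forbidden pair, so that $\Pr[A]\ge1-pb$. Let $Z$ count the pairs of $\Gamma$ contained in $I$. A union bound over the forbidden pairs gives
$$\mathbb E[Z\mid A]\ \ge\ \mathbb E[Z\mathbf 1_A]\ \ge\ p\binom a2-b\Bigl(p+\binom a2\frac p{29m}\Bigr)\ \ge\ p\Bigl(\frac{28}{29}\binom a2-b\Bigr).\tag{7}$$

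**The probability of consistency.** When $A$ holds, no block contains both a positive and a negative example of $S$. The positive examples occupy $a-Z$ blocks, and the negative ones occupy at most $b$. Given such a $\Gamma$, the hypothesis is therefore consistent with $S$ with probability at least
$$\Bigl(\frac{1-\eta}2\Bigr)^{a-Z}\Bigl(\frac{1+\eta}2\Bigr)^b\ge2^{Z-m}(1-\eta)^a(1+\eta)^b.$$
By Jensen's inequality,
$$\ln\bigl(2^m\mu(S)\bigr)\ge\ln\Pr[A]+\ln2\cdot\mathbb E[Z\mid A]+a\ln(1-\eta)+b\ln(1+\eta).$$
We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. By (6), the first term is at least $-1.1pb$. By (7) and $\frac{28}{29}\ln2\ge\frac23$, the second is at least $p\bigl(a(a-1)/3-0.7b\bigr)$. The last two sum to at least $\eta(m-2a)-\eta^2m$. Since $a/3+1.8b\le2m$,
$$\begin{aligned}
\ln\bigl(2^m\mu(S)\bigr)&\ge p\Bigl(\frac{a^2}3-2m+\frac{m(m-2a)}6-\frac{pm^3}{36}\Bigr)\\
&=p\Bigl(\frac{(a-m/2)^2}3+\frac{m^2}{12}-2m-\frac{pm^3}{36}\Bigr)\\
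&\ge pm^2\Bigl(\frac1{12}-\frac1{25}-\frac1{1044}\Bigr)\ \ge\ \frac{pm^2}{25}.
\end{aligned}$$
The last line uses $m\ge50$ and (6). As $S$ was arbitrary and $p\ge1/(n+30m)$, Lemma 3.1 gives
$$g_m(\mathcal H_n)\ge\frac{pm^2}{25\ln2}\ge\frac{m^2}{20(n+30m)}.\qquad∎$$

### 5.2 The Fractional Clique

*Proof of Theorem 2.1, Item 2.* Fix $M\ge2n$ and let $\ell=\lfloor M/n\rfloor-1$. Then $\ell\ge\max\{1,M/(3n)\}$. Fix $\delta>0$ and work in the $k$-th component, where $k\ge k(n,3,n,\ell,\delta)$ is large enough that $(1-2^{-k})^{-n\ell}\le1+\delta$.

Draw a dataset $S$ as follows. Choose $v\in V$ uniformly and include the $n$ positive examples $v+V_i$. For each $i$, include $\ell$ negative examples, drawn independently and uniformly from the other cosets of $V_i$. The dataset is realizable and has size $n(\ell+1)\le M$.

Let $h$ be any hypothesis, and let $\alpha_i$ be the fraction of the cosets of $V_i$ that it labels $1$. Define
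$$f_i(v)=\max\{h(v+V_i),\,1/\ell\}.$$
This function is $V_i$-invariant, takes values in $[1/\ell,1]$, and has mean at most $\alpha_i+1/\ell$. By Theorem 2.7 with $s=3$, the probability that $h$ is correct on all the positive examples is at most
$$\mathbb E\prod_if_i^{1/18}\le(1+\delta)\prod_i(\alpha_i+1/\ell)^{1/18}.$$
Each $V_i$ has at least $2^k$ cosets. So for every $v$, a negative example in direction $i$ is classified correctly with probability at most $(1-\alpha_i)/(1-2^{-k})$. Therefore
$$\Pr[h\text{ is consistent with }S]\le(1+\delta)^2\,\ell^{-n/18}\prod_i(1+\ell\alpha_i)^{1/18}e^{-\ell\alpha_i}\le(1+\delta)^2\,\ell^{-n/18}.$$
Lemma 3.1 and monotonicity give $\omega_M^\star\ge(1+\delta)^{-2}\ell^{n/18}$. Letting $\delta\to0$ finishes the proof. ∎

## 6 Boosting a Gap

### 6.1 The Polynomial Bound

Assume the hypotheses of Theorem 2.2 and put $\gamma=g\ln2$. Since $g\le m$, we have $d\ge m\ge1$. By Lemma 3.1 there is a distribution $\mu$ with $\mu(S')\ge2^{-m}e^\gamma$ for every realizable $S'$ of size $m$.

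Fix a realizable dataset $S=((x_i,y_i))_{i\le M}$. For $h\sim\mu$, define $u\in\{\pm1\}^M$ by setting $u_i=1$ exactly when $h(x_i)=y_i$. Let $\lambda$ be the law of $u$. Relative entropy, denoted $\mathrm{KL}$, is measured in nats.

**Lemma 6.1.** *There are $t\in[\gamma/m,1]$ and a distribution $\pi$ on $\{\pm1\}^M$ such that $\mathbb E_\pi u_i\ge t$ for all $i$ and $\mathrm{KL}(\pi\|\lambda)\le\frac38dt^2$.*

*Proof.* Let $w$ be a probability vector on $[M]$. Drawing $m$ examples of $S$ independently according to $w$ gives a realizable dataset. A hypothesis with sign vector $u$ is consistent with it with probability $2^{-m}(1+\langle w,u\rangle)^m$. Hence
$$\mathbb E_\lambda e^{m\langle w,u\rangle}\ge\mathbb E_\lambda(1+\langle w,u\rangle)^m\ge e^\gamma.$$
For distributions $\pi$ on the support of $\lambda$, let
$$\Phi(\pi,w)=m\,\mathbb E_\pi\langle w,u\rangle-\mathrm{KL}(\pi\|\lambda).$$
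The choice $\pi(u)\propto\lambda(u)e^{m\langle w,u\rangle}$ gives $\Phi(\pi,w)=\ln\mathbb E_\lambda e^{m\langle w,u\rangle}\ge\gamma$.

The function $\Phi$ is continuous, concave in $\pi$, and affine in $w$, and both variables range over finite-dimensional simplices. By the minimax theorem, a single $\pi$ satisfies $\Phi(\pi,w)\ge\gamma$ for all $w$. Set $t=\min_i\mathbb E_\pi u_i$. Then
$$0\le\mathrm{KL}(\pi\|\lambda)\le mt-\gamma\le\frac{m^2t^2}{4\gamma}=\frac{dt^2}{4\ln2}\le\frac38dt^2,$$
and in particular $t\ge\gamma/m$. ∎

*Proof of Theorem 2.2.* Let $\beta=d/M\le1/2$ and $L=\ln(2/\beta)$. Let $\mathcal T$ be the set of powers of two in $[2L,\,4Lm^2/\gamma^2]$. Since $m/\gamma\le2d$,
$$|\mathcal T|\le2+2\log(m/\gamma)\le4+2\log d\le4d.$$
Generate a hypothesis in three steps, none of which depends on $S$:

1. Choose $T\in\mathcal T$ uniformly.
2. Take the majority vote of $T$ independent hypotheses from $\mu$, breaking ties by $0$.
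3. Flip the label of each domain point independently with probability $\beta$.

Take $t$ and $\pi$ from Lemma 6.1. With probability at least $1/(4d)$, the first step selects the power of two satisfying $2L/t^2\le T<4L/t^2$. Condition on this choice.

For sign vectors $u^1,\dots,u^T$, let $A$ be the event that $\sum_ju^j_i\le0$ for at most $d$ indices $i$. Under $\pi^T$, Hoeffding's inequality shows that each index has a nonpositive sum with probability at most $e^{-Tt^2/2}\le\beta/2$. By Markov's inequality, $\pi^T(A)\ge1/2$. The data processing inequality now gives
$$\frac12\ln\frac1{\lambda^T(A)}-\ln2\ \le\ \mathrm{KL}(\pi^T\|\lambda^T)\ \le\ \frac38dt^2T\ \le\ \frac32dL.$$
So with probability $\lambda^T(A)\ge\frac14(\beta/2)^{3d}$ or more, the majority vote errs on at most $d$ points of $S$.

In that case, the third step flips exactly the misclassified points of $S$ with probability at least $\beta^d(1-\beta)^M\ge(\beta/4)^d$. Here we used $1-\beta\ge4^{-\beta}$ for $\beta\le1/2$. Lemma 3.1 and the inequality $16d\le16^d$ yield
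$$\frac1{\omega_M^\star}\ge\frac1{16d}\Bigl(\frac\beta2\Bigr)^{3d}\Bigl(\frac\beta4\Bigr)^d\ge\Bigl(\frac{\beta^4}{512}\Bigr)^d\ge\Bigl(\frac\beta5\Bigr)^{4d}.\qquad∎$$

### 6.2 The Representation Dimension

*Proof of Theorem 2.5.* For the upper bound, suppose $g_m(\mathcal H)>0$. Let $d=m^2/g_m(\mathcal H)$ and $M=\lceil100d\rceil\le101d$. Theorem 2.2 gives $\omega_M^\star\le505^{4d}\le e^{25d}$. By Lemma 3.2, some random hypothesis has loss at most $1/4$, on any given realizable distribution, with probability at least
$$e^{-25d}-e^{-28d}\ge e^{-26d}.$$
A set of $\lceil1.5e^{26d}\rceil\le e^{27d}$ independent copies contains such a hypothesis with probability at least $1-e^{-1.5}>3/4$. Thus $\mathtt{RepDim}(\mathcal H)\le27d$. Now take the infimum over $m$.

For the lower bound, suppose $r=\mathtt{RepDim}(\mathcal H)$ is finite. Draw a set of hypotheses as in the definition, choose one of its members uniformly, and flip each of its labels independently with probability $1/4$.

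Let $S$ be a realizable dataset of size $m$, and apply the definition to the uniform distribution on its distinct examples. With probability at least $\frac34e^{-r}$, the chosen member errs on at most a quarter of them. The flips then make it consistent with $S$ with probability at least
$$\bigl((1/4)^{1/4}(3/4)^{3/4}\bigr)^m\ge2^{-0.812m}.$$
Hence $g_m(\mathcal H)\ge0.188m-1.45(r+1)$. For $m=\lceil17(r+1)\rceil$ this is at least $m/10$, so $\mathtt{GD}(\mathcal H)\le10m\le180(r+1)$. ∎

## 7 Future Work and Open Questions

**Small Datasets.** We have not optimized the constant $50$ in Theorem 2.1.

**Question 7.1.** What is the least $m$ at which a gap $g\to0$ is compatible with degree $\Omega(1/g)$?

**The Dense Inequality.** The design condition is the inequality with exponent $1/3$ for indicators of subspaces of bounded codimension. For $s=3$, our proof loses a factor of six in the exponent and needs $k$ to be very large in terms of $n$.

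**Question 7.2.** Does Theorem 2.7 hold with exponent $1/3$ for $s=3$? For some exponent independent of $n$, and fixed $R$ and $\delta$, can $k$ be polynomial in $n$ and $c$?

## A Additional Proofs

### A.1 Proof of Lemma 4.1

We use the convolution argument from Brascamp–Lieb theory, which is due to K. Ball.

Write $\Lambda(f)=\mathbb E\prod_if_i^{1/3}$. Let $B\ge1$ be its maximum over the compact set of tuples of nonnegative $V_i$-invariant functions of mean one. By homogeneity, $\Lambda(f)\le B\prod_i(\mathbb Ef_i)^{1/3}$ for all nonnegative invariant tuples. It suffices to show that $B\le1$.

Let $(f_i)$ be a maximizer, and define $f_i'(t)=\mathbb E_xf_i(x)f_i(x+t)$ for $t\in V$. These functions are again nonnegative, $V_i$-invariant, and of mean one. Moreover,
$$B^2=\mathbb E_t\,\mathbb E_x\prod_i\bigl(f_i(x)f_i(x+t)\bigr)^{1/3}\le B\,\Lambda(f'),$$
so $(f_i')$ is also a maximizer.

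Passing from $f_i$ to $f_i'$ squares each Fourier coefficient, and these coefficients lie in $[-1,1]$. Under iteration, $f_i$ therefore converges to the sum of the characters whose coefficient has absolute value one. These are the characters that are constant on the support of $f_i$. They form a group and are trivial on $V_i$. Their sum is thus $2^{\operatorname{codim}U_i}\mathbf 1_{U_i}$ for a subspace $U_i\supseteq V_i$, which has codimension at most $k$.

By continuity the limit is a maximizer, and the design condition gives
$$B=2^{\frac13\sum_i\operatorname{codim}U_i-\operatorname{codim}\bigcap_iU_i}\le1.\qquad∎$$

### A.2 Proof of Lemma 5.1

Let $r\ge k$ be large and let $V=\mathbb F_2^{3r+n}$. Let each $V_i$ be spanned by $r$ uniformly random vectors, all chosen independently.

The $3r$ vectors belonging to any three indices are linearly dependent with probability less than $2^{-n}$. Since $\binom n32^{-n}\le1/2$, with probability at least $1/2$ they are independent for every triple. In that case every $V_i$ has dimension $r$, and every triple sum is direct and has codimension $n$.

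A violation of the design condition consists of subspaces $U_i\supseteq V_i$ whose intersection $U$ has some codimension $u\le nk$, with $\sum_i\operatorname{codim}U_i\ge3u+1$. For a given $u$ there are at most $2^{(3r+n)u}$ choices of $U$, and then at most $2^{nu^2}$ choices of subspaces $U_1,\dots,U_n$ containing $U$. For each violating choice,
$$\Pr[V_i\subseteq U_i\text{ for all }i]=2^{-r\sum_i\operatorname{codim}U_i}\le2^{-r(3u+1)}.$$
A violation therefore exists with probability at most $2^{-r}\sum_{u\le nk}2^{nu+nu^2}$. This is less than $1/2$ for large $r$, so some choice of the vectors has all the required properties. ∎
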